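# Exact Parabolic Relaxations for Quadratically-constrained Quadratic Programming: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parabolic relaxation replaces the semidefinite constraint in the lifting of a quadratically-constrained quadratic program (QCQP) with convex quadratic inequalities. We determine when such inequalities can be exact if any number of auxiliary variables is allowed. For a QCQP with a unique nondegenerate global minimizer, a relaxation that is exact for all nearby objectives exists if and only if the objective grows quadratically on the whole real variety of the binding constraints, including its infeasible part. A similar criterion holds for almost every linear objective on any compact semialgebraic set. Consequently, convex quadratic constraints suffice for almost all objectives of a compact equality-constrained problem, while a single inactive inequality can defeat every such relaxation, even with integer variables. We also characterize the smooth, positively curved convex bodies that are projections of intersections of ellipsoids, and the real numbers that are optimal values of rational convex QCQPs.

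## 1 Introduction

We study convex relaxations of non-convex quadratically-constrained quadratic programming (QCQP). Semidefinite programming (SDP) relaxations are strong but expensive. Madani, Ashraphijuo, Kheirandishfard and Atamtürk [1, 2] propose *parabolic relaxation*, which uses only convex quadratic inequalities. They show that it becomes exact after a large proximal penalty is added to the objective, and they use this to compute Karush–Kuhn–Tucker (KKT) points. The penalty changes the problem, however. This leaves open whether convex quadratic inequalities, in any lifting, can certify the global optimum of the original problem.

For SDP, the corresponding question is well understood. Nie [3] proves finite convergence of the moment hierarchy under the classical optimality conditions, and Huang [4] bounds the order at which it occurs. Cheaper hierarchies based on linear or second-order cone programming (SOCP) converge asymptotically [5, 6], and exact SOCP relaxations are known for structured classes [6, 7].

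A second line of work asks which convex sets each class of programs can represent. Helton and Nie [8] show that compact convex semialgebraic sets with smooth, positively curved boundary are SDP-representable. Scheiderer shows that they are SOCP-representable [9], as are all closed convex semialgebraic sets in the plane [10]. Fawzi [11] separates SOCP from SDP. For convex quadratic constraints, the results we know concern formulations with a single quadratic inequality [12] or without auxiliary variables [13].

This paper gives the criterion for convex quadratic constraints. Our first result states that exactness near a nondegenerate objective is possible precisely when the minimizer remains globally optimal, with quadratic growth, on the irreducible real variety defined by its binding constraints. Our second result extends this to all compact semialgebraic sets, with no constraint qualification. We then identify the sets for which the theorems of Helton–Nie and Scheiderer hold with ellipsoids in place of cones. In the plane we remove the curvature assumption. Finally, we show that a real number is the minimum of a rational convex QCQP if and only if it is algebraic and is the smallest real root of its minimal polynomial.

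Necessity comes from Galois conjugation: every point in a projection of a convex quadratic set lifts to the binding equations over a field extension of odd degree. Sufficiency comes from a change of variables under which the original objective *is* the proximal penalty of [2].

### 1.1 Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm, $e_i$ the $i$th standard basis vector, and $\otimes$ the Kronecker product. For a polynomial $q(\xi)=\xi^\top A\xi+b^\top\xi+\gamma$, we write $\bar q(\xi,\Xi)\triangleq\operatorname{tr}\{A\Xi\}+b^\top\xi+\gamma$.

We use standard real algebraic geometry from [14]. For an irreducible real algebraic set $V\subseteq\mathbb R^n$, the set $\operatorname{Reg}V$ of nonsingular points is Zariski open and is a manifold of dimension $\dim V$. A polynomial that is not identically zero on $V$ vanishes on a nowhere dense subset of $\operatorname{Reg}V$.

A *smooth variety* $Z$ is a nonempty Zariski open subset of some $\operatorname{Reg}V$. A *regular function* on $Z$ is a quotient of polynomials whose denominator has no zero on $Z$. Regularity is a local property, and the graph of a regular function is again a smooth variety.

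## 2 Theoretical Results

We first define *parabolic sets*, *local exactness*, *regular costs* and *smooth algebraic bodies*. The theorems follow, and their proofs are collected at the end of the section.

### 2.1 Preliminaries

Consider the problem

$$\underset{x}{\text{minimize}}\ \ q_0(x)\quad\text{subject to}\quad q_k(x)=0\ \ (k\in\mathcal E),\qquad q_k(x)\le 0\ \ (k\in\mathcal I),\tag{1}$$

where each $q_k$ has degree at most two and the feasible set $\mathcal F$ is compact. Up to a constant, a quadratic objective is a linear function on the lifted set $\widehat{\mathcal F}\triangleq\{(x,xx^\top)\mid x\in\mathcal F\}$. The relaxation of [1] replaces an equation $\Xi=\xi\xi^\top$ with

$$(e_i\pm e_j)^\top\Xi\,(e_i\pm e_j)\ \ge\ \big((e_i\pm e_j)^\top\xi\big)^2\qquad\text{for all } i,j.\tag{2}$$

The following definition covers (2) after any reformulation, in any basis, and with any finite set of linear cuts.

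**Definition 1 (Parabolic Set).** A set is *parabolic* if it equals $\pi(S)$, where $\pi$ is affine and $S\subseteq\mathbb R^D$ is defined by finitely many inequalities $p_j\le0$ with $p_j$ convex of degree at most two.

Parabolic sets are convex and semialgebraic. The class is closed under finite intersections, Minkowski sums, and affine images and preimages.

**Definition 2 (Local Exactness).** Let $F\subset\mathbb R^n$ be nonempty, compact and semialgebraic, and let $\operatorname{val}(c)\triangleq\min_{z\in F}c^\top z$. A set $K\supseteq F$ is *exact* at $c$ if $\inf_{z\in K}c^\top z=\operatorname{val}(c)$. It is *locally exact* at $c_0$ if it is exact on a neighborhood of $c_0$. A *parabolic relaxation* of $F$ is a parabolic set containing $F$.

A half-space is exact at a single cost, so local exactness is the meaningful notion. The costs at which a parabolic relaxation is exact form a semialgebraic set. Hence exactness on a set of positive measure implies local exactness at some point of that set.

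**Definition 3 (Regular Cost).** A cost $c_0$ is *regular* for $F$ if every $c$ near $c_0$ has a unique minimizer $x(c)$ on $F$, and $x(\cdot)$ is a smooth submersion into $\operatorname{Reg}V$ for some irreducible real algebraic set $V$. We call $V$ the *solution variety*. It is the Zariski closure of the nearby minimizers.

**Definition 4 (Smooth Algebraic Body).** A compact convex set $K\subset\mathbb R^n$, $n\ge2$, with nonempty interior is a *smooth algebraic body* if some irreducible polynomial $p$ satisfies $p=0$ and $\nabla p\neq0$ on $\partial K$. It is *outermost* if $K$ contains every real point at which $p=0$ and $\nabla p\ne0$.

In this case $V=\{p=0\}$ is irreducible, $\operatorname{Reg}V=V\cap\{\nabla p\ne0\}$, and $V$ coincides with $\partial K$ near $\partial K$. The boundary contains no segment of a supporting line when $n=2$.

### 2.2 Statement of Theorems

The first theorem answers the question for problem (1).

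**Theorem 1.** *Suppose that (1) has a unique global minimizer $x^*$, at which the linear independence constraint qualification (LICQ), strict complementarity and the second-order sufficient condition hold. Let $V$ be the irreducible component through $x^*$ of the common real zero set of the binding constraints. Then $\widehat{\mathcal F}$ has a parabolic relaxation that is exact for all quadratic objectives near $q_0$ if and only if, for some $\kappa>0$,*

$$q_0(x)\ \ge\ q_0(x^*)+\kappa\|x-x^*\|^2\qquad\text{for all }x\in\operatorname{Reg}V.\tag{3}$$

*Proof.* See Section 2.4. ∎

The inequalities that are inactive at $x^*$ play no role in (3). If they cut off a better point of $\operatorname{Reg}V$, no parabolic relaxation is locally exact.

The second theorem needs no constraint qualification. It also shows that integer variables do not help.

**Theorem 2.** *Let $F\subset\mathbb R^n$ be nonempty, compact and semialgebraic. Almost every cost is regular. If $c_0$ is regular, with minimizer $x_0$ and solution variety $V$, the following are equivalent.*

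*(a) Some parabolic relaxation of $F$ is locally exact at $c_0$.*

*(b) Some countable union of parabolic sets contains $F$ and is locally exact at $c_0$.*

*(c) For every $c$ near $c_0$, the point $x(c)$ minimizes $c^\top z$ over $\operatorname{Reg}V$.*

*(d) For some $\kappa>0$ and all $z\in\operatorname{Reg}V$,*

$$c_0^\top(z-x_0)\ \ge\ \kappa\min\{\|z-x_0\|,\ \|z-x_0\|^2\}.\tag{4}$$

*Proof.* See Section 2.4. ∎

The third theorem concerns exactness for all costs at once.

**Theorem 3.** *For a smooth algebraic body $K$ whose boundary has positive curvature everywhere, the following are equivalent.*

*(a) $K$ is parabolic.*

*(b) $K$ is outermost.*

*(c) $K$ is an affine image of an intersection of finitely many ellipsoids.*

*Proof.* See Section 2.4. ∎

Where the curvature vanishes there is a second obstruction. For smooth algebraic bodies in the plane there is no other.

**Theorem 4.** *Let $K\subset\mathbb R^2$ be compact and convex.*

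*(a) Suppose that $K$ is parabolic and that its lower boundary for small $t>0$ is the graph of a function $f$ with $f(t)\sim\alpha t^m$ as $t\downarrow0$, where $\alpha>0$ and $m>1$. Then $m$ is a power of two.*

*(b) If $K$ is a smooth algebraic body, then it is parabolic if and only if it is outermost and the order of contact of every tangent line with $\partial K$ is a power of two.*

*Proof.* See Section 2.4. ∎

Powers of two also govern the error bounds of Wang and Pang [15] for convex quadratic systems.

### 2.3 Relaxations That Depend on the Objective

An algorithm may tailor its relaxation to a single objective. Suppose that the instance has data in a field $\mathbb F$, and that the relaxation is built by arithmetic operations and comparisons. Then the relaxation also has data in $\mathbb F$. The following theorem lists the bounds it can attain.

**Theorem 5.** *Let $\mathbb F$ be a subfield of $\mathbb R$. A real number $\alpha$ is the attained minimum of a convex QCQP with data in $\mathbb F$ if and only if $\alpha$ is algebraic over $\mathbb F$ and is the smallest real root of its minimal polynomial.*

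*Proof.* See Section 2.4. ∎

For example, no rational convex QCQP has minimum $\sqrt2$, although this is the minimum of $t$ subject to the cone constraint $t\ge\|(1,1)\|$.

### 2.4 Proofs

The first lemma shows that the real conjugates of a point of a parabolic set lie in feasible directions from it.

**Lemma 1.** *Let $K=\pi(S)$ be a parabolic set described with data in a field $\mathbb F\subseteq\mathbb R$. Let $x\in K$, and let $\sigma:\mathbb F(x)\to\mathbb R$ be a field embedding that fixes $\mathbb F$. Then $x+t(\sigma(x)-x)\in K$ for all small $t>0$.*

*Proof.* Write $p_j(\xi)=\xi^\top A_j\xi+b_j^\top\xi+\gamma_j$, and let $P$ be the linear part of $\pi$. Let $J$ index the constraints that vanish identically on the fiber $\Phi\triangleq S\cap\pi^{-1}(x)$. Averaging gives a point $\xi_0\in\Phi$ with $p_j(\xi_0)<0$ for all $j\notin J$. Define

$$S_J\triangleq\{\xi\mid p_j(\xi)\le0,\ j\in J\},\qquad N\triangleq\{d\mid Pd=0,\ A_jd=0,\ b_j^\top d=0,\ j\in J\}.$$

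For every $\xi\in S_J$, an initial part of the segment from $\xi_0$ to $\xi$ lies in $S$. It therefore suffices to find $\xi\in S_J$ with $\pi(\xi)=\sigma(x)$.

Suppose that $\xi_0+d\in S_J$ and $Pd=0$. Then $\xi_0+td\in\Phi$ for small $t\ge0$, so $p_j(\xi_0+td)$ vanishes identically in $t$ for $j\in J$. Since $A_j\succeq0$, this gives $A_jd=0$ and then $b_j^\top d=0$. Thus $d\in N$. Moreover, translation by $N$ preserves $\pi$ and each $p_j$ with $j\in J$. Hence the system

$$p_j(\xi)=0\ \ (j\in J),\qquad\pi(\xi)=x,\qquad\xi\in N^\perp\tag{5}$$

has exactly one real solution $\xi_1$, the projection of $\xi_0$ onto $N^\perp$.

The coefficients of (5) lie in $\mathbb F(x)$. By Tarski's transfer principle, (5) has a solution over the real closure of $\mathbb F(x)$ in $\mathbb R$. So $E\triangleq\mathbb F(x,\xi_1)$ is a finite extension of $\mathbb F(x)$. Let $\mu$ be the minimal polynomial of a primitive element.

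Each real root of $\mu$ defines an embedding $E\to\mathbb R$ over $\mathbb F(x)$. This embedding maps $\xi_1$ to a real solution of (5), so it is the identity. Thus $\mu$ has exactly one real root. Since that root is simple, $\deg\mu$ is odd.

The polynomial $\sigma(\mu)$ therefore has a real root, and $\sigma$ extends to an embedding $E\to\mathbb R$. The point $\sigma(\xi_1)$ belongs to $S_J$, and $\pi$ maps it to $\sigma(x)$. ∎

The second lemma is the geometric form of this fact.

**Lemma 2.** *Let $V$ be an irreducible real algebraic set, and let $K_1,K_2,\ldots$ be parabolic sets. There is a dense subset $G$ of $\operatorname{Reg}V$ such that, if $x\in G\cap K_j$ minimizes $c^\top z$ over $K_j$, then it minimizes $c^\top z$ over $\operatorname{Reg}V$.*

*Proof.* Let $\mathbb F$ be the countable field generated by the data of all the $K_j$. Let $G$ consist of the points of $\operatorname{Reg}V$ at which a polynomial over $\mathbb F$ vanishes only if it vanishes on $V$. By Baire's theorem, $G$ is dense.

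Any two points $x,z\in G$ satisfy the same polynomial relations over $\mathbb F$. So $x\mapsto z$ defines an embedding $\mathbb F(x)\to\mathbb R$, and Lemma 1 gives $c^\top(z-x)\ge0$. This extends to $\operatorname{Reg}V$ by continuity. ∎

The next three lemmas construct exact relaxations. Lemma 3 is a variant of known sum-of-squares theorems [16, 17]. Its proof uses a positive definite matrix representation, as in [4, 8].

**Lemma 3.** *A regular function $f$ on a smooth variety $Z\subseteq\mathbb R^n$ is a sum of squares of regular functions in each of the following cases.*

*(i) $f>0$ on $Z$.*

*(ii) $0\in Z$, $f(0)=0$, $f>0$ on $Z\setminus\{0\}$, and $f(z)\ge\kappa\|z\|^2$ for some $\kappa>0$ and all $z\in Z$ near $0$.*

*Proof.* After multiplying by the square of its denominator, we may assume that $f$ is a polynomial. Write $Z=\{z\in V\mid\delta(z)\ne0\}$ for a polynomial $\delta$, and identify $Z$ with the closed algebraic set $\widehat Z\triangleq\{(z,s)\mid z\in V,\ s\delta(z)=1\}$.

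(i) The Positivstellensatz gives sums of squares $s_1,s_2$ with $s_1f=1+s_2$ on $\widehat Z$. Then $s_1$ has no zero there, and $f=s_1(1+s_2)/s_1^2$.

(ii) Let $d=\dim Z$, and let $g_1,\ldots,g_{n-d}$ be polynomials that vanish on $V$ and have independent gradients at $0$. Add to $f$ a linear combination of the $g_i$ so that its gradient at $0$ vanishes. Its Hessian is then positive definite on the tangent space. Adding a large multiple of $\sum_ig_i^2$ makes the Hessian positive definite on $\mathbb R^n$. By Taylor's formula, $f=z^\top H(z)z$ on $Z$, where $H$ is a symmetric polynomial matrix with $H(0)\succ0$.

Define $H_\theta(z)\triangleq H(z)+\theta(\|z\|^2I-zz^\top)$, so that $z^\top H_\theta(z)z=f(z)$. For $z\ne0$, the added matrix is positive semidefinite with kernel $\mathbb Rz$, and $z^\top H(z)z>0$. Hence, at every $z\in Z$, we have $H_\theta(z)\succ0$ for all large $\theta$.

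The infimum of the admissible $\theta\ge0$ is a locally bounded semialgebraic function on the closed set $\widehat Z$. It is therefore strictly dominated by a polynomial $\Theta$. The matrix $H_\Theta$ has regular entries and is positive definite on $Z$. Its $LDL^\top$ factorization has regular entries and positive pivots. Apply (i) to the pivots. ∎

The following lemma shows that a lifting with enough monomials is cut out by quadratic equations that satisfy LICQ. For a list $v$ of functions, $\mathcal P_k(v)$ denotes the space of polynomials in $v$ of degree at most $k$.

**Lemma 4.** *Let $Z\ni0$ be a smooth variety of dimension $d$. Let $y\triangleq z/(1+l^\top z)$, where $l\in\mathbb R^n$ and the denominator has no zero on $Z$. Let $v,\rho$ be finite lists of regular functions such that each $y_i$ belongs to $\mathcal P_1(v)$. Define*

$$W_k\triangleq\mathcal P_{k+1}(v)+\textstyle\sum_j\rho_j\,\mathcal P_k(v).$$

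*There is $k_0\ge1$, depending only on the degrees of the polynomials that define $Z$, $v$ and $\rho$, such that the following holds for $k\ge k_0$.*

*If $1,w_1,\ldots,w_D$ span $W_k$, then there are polynomials $h_1,\ldots,h_{D-d}$ of degree at most two that vanish on $w(Z)$ and have independent gradients at $w(0)$. Moreover, there is a constant $C$ such that, whenever $a\in Z$ is near $0$ and is a critical point of $q\circ w$ for a polynomial $q$, we have*

$$\nabla(q+\tau^\top h)(w(a))=0\quad\text{for some }\tau\text{ with }\|\tau\|\le C\|\nabla q(w(a))\|.\tag{6}$$

*Proof.* Substitute $z=y/(1-l^\top y)$ and clear denominators. The generators of the ideal of $Z$ become polynomials $\tilde g_i(y)$ that vanish on $Z$ and have the same gradients at $0$ as before. Each entry $u$ of $v$ or $\rho$ satisfies an identity $Q_u(y)u=P_u(y)$ on $Z$, with $Q_u(0)\ne0$. Let $k_0$ bound the degrees of all these polynomials.

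Let $\mathcal H$ be the space of polynomials of degree at most two that vanish on $w(Z)$. Let $\xi\in\mathbb R^D$ be orthogonal to $\nabla h(w(0))$ for every $h\in\mathcal H$. We claim that $\xi\in T\triangleq Dw(0)\,T_0Z$.

Define $\partial:W_k\to\mathbb R$ by $\partial(\beta_0+\beta^\top w)\triangleq\beta^\top\xi$. This is well defined because affine relations among the $w_i$ belong to $\mathcal H$. If $f$, $g$ and $fg$ all lie in $W_k$, the relation among them also belongs to $\mathcal H$, and so

$$\partial(fg)=f(0)\,\partial g+g(0)\,\partial f.\tag{7}$$

By induction on the degree, $\partial P(y)=\nabla P(0)^\top\partial y$ whenever $\deg P\le k+1$. Taking $P=\tilde g_i$ shows that $\partial y\in T_0Z$.

Every vector of $T$ is also orthogonal to the gradients, and $Dy(0)=I$. After subtracting a vector of $T$ from $\xi$, we may therefore assume that $\partial y=0$. Applying (7) to $Q_u(y)u=P_u(y)$ gives $\partial u=0$ for every entry of $v$ and $\rho$. By (7) again, $\partial$ vanishes on $W_k$, so $\xi=0$. This proves the claim.

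Since each $y_i$ lies in $W_k$, the map $w$ is an immersion near $0$ and $\dim T=d$. So $\mathcal H$ contains $D-d$ polynomials with independent gradients at $w(0)$. For $a$ near $0$, their gradients at $w(a)$ form a uniformly conditioned basis of the orthogonal complement of $Dw(a)\,T_aZ$. This gives (6). ∎

The last lemma turns the objective into a proximal penalty. Its final step is the diagonal dominance argument of [2, Lemma 5]. A similar perturbation of multipliers is used for SDP in [18].

**Lemma 5.** *Let $Z\ni0$ be a smooth variety on which $c_0^\top z\ge\kappa\min\{\|z\|,\|z\|^2\}$, where $\kappa>0$. There is a parabolic set $K\supseteq Z$ such that $c^\top z\ge c^\top a$ on $K$ whenever $a\in Z$ is near $0$, $c$ is near $c_0$, and $c$ is normal to $Z$ at $a$.*

*Proof.* If $c_0=0$, then $Z=\{0\}$ and the claim is trivial. Otherwise, define

$$\ell\triangleq c_0^\top z,\qquad y\triangleq\frac{z}{1+\ell},\qquad\varphi\triangleq c_0^\top y=\frac{\ell}{1+\ell}.$$

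Choose $\varepsilon>0$ with $2\varepsilon^2=\min\{\kappa,\kappa^2\}$. The hypothesis gives $\ell(1+\ell)\ge2\varepsilon^2\|z\|^2$, that is, $\varphi\ge2\varepsilon^2\|y\|^2$. Apply Lemma 3(ii) to $\varphi-\varepsilon^2\|y\|^2$ and Lemma 3(i) to $1/(1+\ell)$. We obtain lists of regular functions $v=(\varepsilon y,r)$ and $\rho$ with

$$\|v\|^2=\varphi,\qquad\|\rho\|^2=\frac{\ell^2}{1+\ell}=\ell-\varphi.$$

Since $\varphi=2o^\top v$ for the nonzero vector $o\triangleq(c_0/(2\varepsilon),0)$, we have $\|v-o\|=\|o\|$ on $Z$. Hence

$$b\triangleq\frac1{\sqrt2}\Big(1,\ \frac{v-o}{\|o\|}\Big)$$

has norm one, and its entries span $\mathcal P_1(v)$. Take $k\ge k_0$ from Lemma 4 and define $w\triangleq(v,\rho)\otimes b^{\otimes k}$. Then $1$ and the entries of $w$ span $W_k$, and

$$\|w(z)\|^2=c_0^\top z\qquad\text{on }Z.\tag{8}$$

In particular, $w(0)=0$. The identity

$$z_i=y_i(1+\ell)=y_i+\textstyle\sum_jv_j(y_iv_j)+\sum_j\rho_j(y_i\rho_j)$$

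shows that $z=\zeta(w(z))$ for a polynomial map $\zeta$ of degree at most two. With $h$ from Lemma 4, define

$$K\triangleq\big\{\bar\zeta(\xi,\Xi)\ \big|\ \bar h(\xi,\Xi)=0,\ \ \operatorname{tr}\Xi=c_0^\top\bar\zeta(\xi,\Xi),\ \ (\xi,\Xi)\text{ satisfies (2)}\big\}.$$

This set is parabolic. It contains $Z$, as the points $(w,ww^\top)$ show.

Let $q_c(\xi)\triangleq\|\xi\|^2+(c-c_0)^\top\zeta(\xi)$. By (8), $q_c\circ w=c^\top z$ on $Z$. If $c$ is normal to $Z$ at $a$, then (6) gives a vector $\tau$ and a symmetric matrix $\Lambda$ such that, identically in $\xi$,

$$q_c(\xi)+\tau^\top h(\xi)=c^\top a+(\xi-w(a))^\top\Lambda\,(\xi-w(a)).$$

As $(a,c)\to(0,c_0)$, we have $\nabla q_c(w(a))\to0$. Hence $\tau\to0$ and $\Lambda\to I$. Near $(0,c_0)$, the matrix $\Lambda$ is therefore diagonally dominant with positive diagonal, so it is a nonnegative combination of the matrices $(e_i\pm e_j)(e_i\pm e_j)^\top$. For every $(\xi,\Xi)$ in the definition of $K$, it follows that

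$$c^\top\bar\zeta=\bar q_c+\tau^\top\bar h=c^\top a+\operatorname{tr}\{\Lambda(\Xi-\xi\xi^\top)\}+(\xi-w(a))^\top\Lambda\,(\xi-w(a))\ \ge\ c^\top a.\qquad∎$$

**Proof of Theorem 2.** The function $\operatorname{val}$ is concave and semialgebraic. Outside a closed semialgebraic null set, it is analytic and its Hessian has locally constant rank. There the minimizer is unique and equals $x(c)=\nabla\operatorname{val}(c)$.

Let $\Omega$ be a connected component of the complement, and let $d$ be the rank on $\Omega$. By analyticity, the Zariski closure $V$ of the semialgebraic set $x(\Omega)$ is irreducible, and $\dim V=d$. Locally, $x(\cdot)$ is a submersion onto a $d$-dimensional submanifold of $V$. The singular locus of $V$ has smaller dimension, so its preimage is null. All other costs in $\Omega$ are regular.

The implication (a) ⇒ (b) is trivial.

(b) ⇒ (c). Apply Lemma 2 to the sets $K_j$ in the union. Since $x(\cdot)$ is an open map, the costs with $x(c)\in G$ are dense near $c_0$. For such a cost, $x(c)$ belongs to some $K_j$ and, by exactness, minimizes $c^\top z$ there. It therefore minimizes $c^\top z$ over $\operatorname{Reg}V$. Continuity extends this to all $c$ near $c_0$.

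(c) ⇒ (d). Near $c_0$, the function $\operatorname{val}$ is smooth with gradient $x(c)$. So there are $t_0,L>0$ such that, for all unit vectors $u$ and $0\le t\le t_0$, condition (c) holds at $c_0-tu$ and

$$\operatorname{val}(c_0-tu)\ge(c_0-tu)^\top x_0-Lt^2.$$

For $z\in\operatorname{Reg}V\setminus\{x_0\}$, choose $u=(z-x_0)/\|z-x_0\|$. Then $c_0^\top(z-x_0)\ge t\|z-x_0\|-Lt^2$. Taking $t=\min\{t_0,\|z-x_0\|/(2L)\}$ gives (4).

(d) ⇒ (a). Translate $x_0$ to the origin and apply Lemma 5 with $Z=\operatorname{Reg}V$. Each $c$ near $c_0$ is normal to $V$ at $x(c)$, because $F$ contains a neighborhood of $x(c)$ in $V$. Thus $c^\top z\ge\operatorname{val}(c)$ on $K$. It remains to enlarge $K$ so that it contains $F$.

By (4), $x_0$ is a nondegenerate critical point of $c_0^\top z$ on $\operatorname{Reg}V$. By the implicit function theorem, there is $\varepsilon>0$ such that, for $\|c-c_0\|\le3\varepsilon$, the point $x(c)$ is the only critical point of $c^\top z$ in a fixed neighborhood of $x_0$ in $V$.

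Let $z\in F$ be close to $x_0$, and let $a$ be a nearest point of $V$. Then $z-a$ is normal at $a$. The projection $c_a$ of $c_0$ onto the normal space at $a$ satisfies $\|c_a-c_0\|\le\varepsilon$. If $z\ne a$, the cost

$$c\triangleq c_a-2\varepsilon\frac{z-a}{\|z-a\|}$$

is normal at $a$ and lies within $3\varepsilon$ of $c_0$. So $a=x(c)$ and $c^\top(z-a)\ge0$, which gives

$$c_0^\top(z-a)\ge\varepsilon\|z-a\|.$$

For the remaining $z\in F$, compactness and uniqueness of the minimizer give the same inequality with $a=x_0$ and a smaller $\varepsilon$.

Hence $F\subseteq K+\mathcal C$, where $\mathcal C\triangleq\{u\mid c_0^\top u\ge\varepsilon\|u\|_\infty\}$ is a polyhedral cone. Every $c$ with $\|c-c_0\|_1\le\varepsilon$ is nonnegative on $\mathcal C$. The parabolic set $K+\mathcal C$ is therefore locally exact at $c_0$. ∎

**Proof of Theorem 1.** By LICQ, $x^*$ lies on a single irreducible component $V$ and is nonsingular there.

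As $q\to q_0$, the global minimizers of $q$ on $\mathcal F$ converge to $x^*$, and their multipliers converge as well. By strict complementarity, they eventually have the same binding constraints as $x^*$. The implicit function theorem, applied to the KKT equations, shows that the minimizer is unique and depends smoothly on $q$. Its derivative with respect to the linear coefficients maps onto the tangent space, since the reduced Hessian is invertible.

Thus $q_0$ is a regular cost for $\widehat{\mathcal F}$, with solution variety $\{(x,xx^\top)\mid x\in V\}$. The distance between the lifts of $x$ and $x^*$ is bounded above and below by constant multiples of $\|x-x^*\|+\|x-x^*\|^2$. So (4) is equivalent to (3), and Theorem 2 applies. ∎

**Proof of Theorem 3.** Let $Z\triangleq\operatorname{Reg}V$. For $a\in\partial K$, let $\ell_a$ be the affine function with unit gradient that is nonnegative on $K$ and vanishes at $a$. The implication (c) ⇒ (a) is trivial.

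(a) ⇒ (b). The boundary $\partial K$ is open in $Z$. By Lemma 2, $\ell_a\ge0$ on $Z$ for a dense set of $a\in\partial K$, and hence for all $a$. Thus $Z\subseteq K$. This step does not use curvature.

(b) ⇒ (c). We first construct a compact model of $Z$. The set $V\setminus K$ is closed, so there is a polytope $\{g_i\ge0\}$ that avoids it and contains $K$ in its interior. Choose $R$ with $R^2-\|z\|^2>0$ on $K$. By Lemma 3(i), this function and each $g_i$ are sums of squares of regular functions on $Z$. Let $v$ list the coordinates $z_i$ and all the functions being squared. Then

$$\|v\|^2=R^2+\textstyle\sum_ig_i(z),$$

which is affine in $v$. So $v(Z)$ lies on a sphere. As in Lemma 5, there is a list $b$ that spans $\mathcal P_1(v)$ and has $\|b\|=1$.

Let $Y$ be the Zariski closure of $v(Z)$. It is compact, and its points satisfy $z\in V$ and $g_i(z)\ge0$, hence $z\in K$. Over $Z$ it coincides with the graph of the added functions. Therefore $\ell_a$ is nonnegative on $Y$ and vanishes only at the nonsingular point $v(a)$. Its Hessian on $Y$ is positive definite there, by the curvature assumption. The function $\ell_a-\eta\|v-v(a)\|^2$ has the same properties for small $\eta>0$.

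We use the following theorem of Scheiderer [16]; see also Marshall [17].

> Suppose that a polynomial is nonnegative on a compact real algebraic set and has finitely many zeros there. Suppose that each zero is a nonsingular point at which the Hessian of the restriction is positive definite. Then the polynomial agrees on that set with a sum of squares of polynomials.

Let $1,w_1,\ldots,w_D$ be a basis of $W_k=\mathcal P_{k+1}(v)$. For large $k$, the theorem expresses $\ell_a$ on $Z$ as

$$\eta\,\|(v-v(a))\otimes b^{\otimes k}\|^2$$

plus squares of elements of $W_k$ that vanish at $a$. The entries of this tensor product span all elements of $W_k$ that vanish at $a$. Hence

$$\ell_a=(w-w(a))^\top Q_a\,(w-w(a))\quad\text{on }Z,\qquad Q_a\succ0.\tag{9}$$

Multiplying by $\|b\|^2$ shows that (9) for $k$ implies (9) for $k+1$.

Let $\zeta$ be the affine map with $\zeta(w(z))=z$, and define

$$s_a(\xi)\triangleq(\xi-w(a))^\top Q_a(\xi-w(a))-\ell_a(\zeta(\xi)).$$

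This polynomial is strictly convex and vanishes on $w(Z)$. Apply Lemma 4 with the origin moved to $a$, with $l=0$ and with $\rho$ empty. The threshold $k_0$ does not depend on $a$. For $a'\in\partial K$ near $a$, formula (6) with $q=s_a+\ell_{a'}\circ\zeta$ gives

$$s_a(\xi)+\tau^\top h(\xi)+\ell_{a'}(\zeta(\xi))=(\xi-w(a'))^\top Q'(\xi-w(a')),\tag{10}$$

where $\tau\to0$ and $Q'\to Q_a$ as $a'\to a$. In particular, (9) holds near $a$ with the same $k$. By compactness, a single $k$ serves every $a\in\partial K$. Fix this $k$.

For each $a$, choose $\varepsilon>0$ so small that the inequalities $s_a\pm\varepsilon h_i\le0$ define ellipsoids. They all contain $w(\partial K)$. On their intersection, $s_a+\tau^\top h\le0$ whenever $\|\tau\|_1\le\varepsilon$. By (10), $\ell_{a'}\circ\zeta\ge0$ there for all $a'$ in a neighborhood of $a$.

Cover $\partial K$ by finitely many such neighborhoods and intersect all the corresponding ellipsoids. The image under $\zeta$ is convex, contains $\partial K$, and satisfies every supporting inequality of $K$. It therefore equals $K$. ∎

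**Proof of Theorem 4.** (a) Write $K=\pi(S)$. Restrict to the affine hull of $S$ and discard the constraints that vanish on all of $S$. The remaining constraints satisfy Slater's condition. Choose a semialgebraic curve $\xi(t)\in S$ with $\pi(\xi(t))=(t,f(t))$. Its set of binding constraints is constant for small $t>0$.

For small $a>0$, the point $\xi(a)$ minimizes the tangent functional at $(a,f(a))$ over $S$, with value zero. Let $\lambda_j(a)\ge0$ be KKT multipliers. The Lagrangian equals $\sum_j\lambda_j(a)(\xi-\xi(a))^\top A_j(\xi-\xi(a))$. Evaluate it at $\xi(t)$ and split each $A_j$ into rank-one terms. This gives

$$f(t)-f(a)-f'(a)(t-a)=\textstyle\sum_i\mu_i(a)\,(g_i(t)-g_i(a))^2,\qquad\mu_i(a)\ge0,$$

with finitely many nonconstant semialgebraic functions $g_i$. By Puiseux expansion, $g_i(t)=\gamma_i+\beta_it^{r_i}(1+o(1))$ with $\beta_i\ne0$ and $r_i\ne0$, and $f'(t)\sim\alpha mt^{m-1}$.

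Put $t=as$, divide by $a^m$, and let $a\downarrow0$. The case $s=2$ shows that the numbers $\mu_i(a)\beta_i^2a^{2r_i-m}$ are bounded. Passing to a subsequence and merging equal exponents gives

$$\alpha(s^m-ms+m-1)=\textstyle\sum_{r\in\mathcal R}\kappa_r(s^{2r}-2s^r+1)\qquad(s>0),$$

where $\mathcal R$ is a nonempty finite set of nonzero numbers and each $\kappa_r>0$.

Fix $r_0\in\mathcal R$, and consider the members of $\mathcal R$ of the form $2^jr_0$ with $j\in\mathbb Z$. For the one of largest absolute value, the positive term $\kappa_rs^{2r}$ is not cancelled, so $2r=m$. For the one of smallest absolute value, the negative term $-2\kappa_rs^r$ is not cancelled, so $r=1$. Hence $m$ is a power of two.

(b) Necessity follows from (a) and from the step (a) ⇒ (b) of Theorem 3.

For sufficiency, let $Z\triangleq\operatorname{Reg}V\subseteq K$. Fix a boundary point, and choose coordinates in which it is the origin and $K\subseteq\{z_2\ge0\}$. Then $z_1$ is a local parameter on $Z$, and we write $\varphi'$ for the derivative with respect to it. Say that a regular function $\varphi$ on $Z$ has *type* $k\ge1$ if it lies between two positive multiples of $\|z\|^{2^k}$. By hypothesis and strict convexity, $z_2$ has type $k$ for some $k$.

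We claim that, for each $\varphi$ of type $k$, some parabolic set $K_\varphi\subseteq\mathbb R^2$ contains all points $(z_1,\varphi(z))$ and satisfies

$$s\ge\varphi(a)+\varphi'(a)(t-a_1)\qquad\text{for all }(t,s)\in K_\varphi\text{ and all }a\in Z\text{ near }0.\tag{11}$$

For $k=1$, apply Lemma 5 to the graph of $\varphi$ with $c_0=(0,0,1)$ and $c=(-\varphi'(a),0,1)$, and then project.

Let $k\ge2$. The function $u\triangleq\varphi/\|z\|^{2^k}$ is regular at $0$, since the local ring of a smooth curve is a discrete valuation ring. It is bounded and bounded away from zero. Apply Lemma 3(i) to $u$ minus a small constant. This shows that $u$ is a positive multiple of a finite sum $\sum_j(1+\theta_j^2)$, where the $\theta_j$ are bounded regular functions.

On a compact interval containing their ranges, choose a complex polynomial $Q(\theta)$ uniformly close to $\exp\big(\tfrac{\mathrm i}{2}(\tfrac\pi4-\arctan\theta)\big)$. The real and imaginary parts of

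$$(1+\mathrm i\theta)\,Q(\theta)/\overline{Q(\theta)}$$

are rational functions that are positive on the interval, and their squares sum to $1+\theta^2$. Consequently $\varphi=\sum_j\varphi_j^2$, where every $\varphi_j$ has type $k-1$. Define

$$K_\varphi\triangleq\Big\{(t,s)\ \Big|\ s\ge\textstyle\sum_js_j^2\text{ for some }s_j\text{ with }(t,s_j)\in K_{\varphi_j}\Big\}.$$

We have $s_j^2\ge2\varphi_j(a)s_j-\varphi_j(a)^2$ and $\varphi_j(a)\ge0$. So (11) for the $\varphi_j$ implies (11) for $\varphi$, which proves the claim.

Taking $\varphi=z_2$ gives a parabolic superset of $K$ that satisfies all tangent inequalities near the chosen point. By compactness of $\partial K$, finitely many such sets intersect in $K$. ∎

**Proof of Theorem 5.** Suppose that $\alpha$ is the attained minimum. Adding an epigraph variable describes $[\alpha,\infty)$ as a parabolic set over $\mathbb F$. Lemma 1 gives $\sigma(\alpha)\ge\alpha$ for every embedding $\sigma:\mathbb F(\alpha)\to\mathbb R$ over $\mathbb F$. If $\alpha$ were transcendental, $\alpha\mapsto\alpha-1$ would be such an embedding. So $\alpha$ is algebraic and is the smallest of its real conjugates.

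Conversely, let $\alpha$ be the smallest real root of its minimal polynomial $\mu$. The case $\deg\mu=1$ is trivial. Otherwise, let $\mathcal A\triangleq\mathbb R[T]/(\mu)$, and let $\mathcal A_0$ be the ideal of elements that vanish at $\alpha$. Evaluation at the other roots identifies $\mathcal A_0$ with a product of copies of $\mathbb R$ and $\mathbb C$.

The real components of $T-\alpha$ are positive, and its complex components are nonzero. So it has a square root in $\mathcal A_0$ at which squaring is a local diffeomorphism. The elements $g-g(\alpha)$ with $g\in\mathbb Q[T]$ are dense in $\mathcal A_0$. Their squares are therefore dense near $T-\alpha$, and finitely many of them contain it in their convex hull:

$$T-\alpha=\textstyle\sum_i\lambda_i\,(g_i-g_i(\alpha))^2\quad\text{in }\mathcal A,\qquad\lambda_i\ge0.$$

Now minimize $L(T)$ over linear functionals $L$ on $\mathcal A$, subject to $L(1)=1$ and $L(g_i)^2\le L(g_i^2)$ for all $i$. In the coordinates $L(T^j)$, $j<\deg\mu$, this is a convex QCQP with data in $\mathbb F$. Every feasible $L$ satisfies

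$$L(T)-\alpha\ \ge\ \textstyle\sum_i\lambda_i\,(L(g_i)-g_i(\alpha))^2\ \ge\ 0.$$

Evaluation at $\alpha$ is feasible and attains equality. ∎

## 3 Case Studies

We apply the theorems to three families of problems. Section 3.1 gives a class on which parabolic relaxations succeed, Section 3.2 a class on which they fail, and Section 3.3 some consequences for convex modeling.

### 3.1 Equality-constrained Problems

This class includes quadratic optimization over products of spheres, Stiefel manifolds and rotation groups.

**Corollary 1.** *Suppose that (1) has no inequality constraints and that $\mathcal F$ is nonempty and compact. For every $\delta>0$, one parabolic relaxation of $\widehat{\mathcal F}$ is exact for all but a fraction $\delta$ of the unit ball of quadratic objectives.*

*Proof.* The set $\widehat{\mathcal F}$ is algebraic, so it contains every solution variety. Thus Theorem 2(c) holds at every regular cost. Choose a compact set of regular costs that fills all but a fraction $\delta$ of the ball. Cover it by finitely many neighborhoods of exactness and intersect the relaxations. ∎

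This relaxation needs no semidefinite constraint, penalty or initial point.

### 3.2 Trust Region with One Cut

Consider

$$\text{minimize}\ \ -x_1^2+\tfrac12x_1\quad\text{subject to}\quad x_1^2+x_2^2\le1,\quad x_1\ge0.$$

The unique minimizer is $(1,0)$, with value $-1/2$ and multiplier $3/4$. The hypotheses of Theorem 1 hold, and $V$ is the unit circle. The point $(-1,0)\in V$ has value $-3/2$, so (3) fails on an open set of objectives.

By Theorem 2, any finite union of parabolic sets that contains $\widehat{\mathcal F}$ is exact only on a null subset of these objectives. The same holds for any countable collection of such unions. Hence, for almost every nearby objective, no fixed hierarchy of convex QCQP relaxations converges finitely. Nor can a finite branch-and-bound tree close the gap, if its leaves are rational convex quadratic relaxations that together cover $\widehat{\mathcal F}$.

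In contrast, the SDP relaxation with one additional second-order cone constraint is exact on this feasible set for every quadratic objective [19].

### 3.3 Convex Polynomials and Norms

**Corollary 2.** *Let $p$ be a polynomial and $B\subset\mathbb R^n$ a compact box with nonempty interior.*

*(a) If $p$ is convex on $\mathbb R^n$ and $\nabla^2p\succ0$ on $B$, then the epigraph of $p$ over $B$ is parabolic.*

*(b) If $p$ has odd degree at least three, then its epigraph over $B$ is not parabolic.*

*Proof.* (a) Let $F$ be the graph of $p$ over a box that contains $B$ in its interior. For $a\in B$, the cost $(-\nabla p(a),1)$ is regular, and its solution variety is the entire graph. Theorem 2(c) holds by convexity. By compactness, some parabolic set contains $F$ and lies above the tangent planes at all points of $B$. Intersect it with $B\times\mathbb R$ and add the upward vertical ray.

(b) If the epigraph were parabolic, Lemma 2 would give a tangent plane that lies below the entire graph. This is impossible in odd degree at least three. ∎

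**Corollary 3.** *For $n\ge2$ and $1<m<\infty$, the unit ball of the $m$-norm in $\mathbb R^n$ is parabolic if and only if $m$ is a power of two.*

*Proof.* Repeated squaring gives sufficiency. For necessity, intersect the ball with a coordinate plane, translate, and apply Theorem 4(a) to $f(t)=1-(1-t^m)^{1/m}\sim t^m/m$. ∎

Table 1 collects examples. Every set in it is SOCP-representable by [10].

**Table 1.** Representability by convex quadratic constraints.

| Set | Parabolic | Reason |
|---|---|---|
| Epigraph of $t^3$ over $[1,2]$ | No | Corollary 2(b) |
| Epigraph of $t^6$ over $[1,2]$ | Yes | Corollary 2(a) |
| Epigraph of $t^6$ over $[-1,1]$ | No | Theorem 4(a) |
| Epigraph of $t^6+t^2$ over $[-1,1]$ | Yes | Corollary 2(a) |
| $x_1^6+x_2^6+x_1^2+x_2^2\le1$ | Yes | Theorem 3 |
| Region inside the oval of $x_2^2=x_1^3-x_1$ | No | Theorem 4(b) |

## 4 Conclusions

We have characterized when convex quadratic constraints give a locally exact relaxation, for almost every cost on every compact semialgebraic set. The deciding condition is global optimality on the solution variety, including its infeasible part. When it holds, the objective becomes a proximal penalty in suitable variables and the inequalities (2) are exact. When it fails, neither auxiliary variables nor integer variables help. The same condition classifies smooth, positively curved convex bodies. In the plane, the only further obstruction for smooth algebraic bodies is an order of contact that is not a power of two.

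We have not bounded the size of the liftings, and we do not claim that they are practical. Size bounds remain open, as does exactness for all costs on nonsmooth bodies and on bodies with flat points in dimension three or more.

## References

1. R. Madani, M. Ashraphijuo, M. Kheirandishfard, A. Atamtürk. Parabolic relaxation for quadratically-constrained quadratic programming – Part I: Definitions & basic properties. arXiv:2208.03622 (2022).
2. R. Madani, M. Ashraphijuo, M. Kheirandishfard, A. Atamtürk. Parabolic relaxation for quadratically-constrained quadratic programming – Part II: Theoretical and computational results. arXiv:2208.03625 (2022).
3. J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.* 146 (2014).
4. L. Huang. Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy. arXiv:2612.20930 (2026).
5. A. A. Ahmadi, G. Hall. On the construction of converging hierarchies for polynomial optimization based on certificates of global positivity. arXiv:1709.09307 (2017).
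6. T. D. Chuong, V. Jeyakumar, G. Li. A bounded degree Lasserre hierarchy with SOCP relaxations for global polynomial optimization and applications. arXiv:1710.06598 (2017).
7. S. S. Dey, A. Khajavirad. A second-order cone representable class of nonconvex quadratic programs. arXiv:2508.18435 (2025).
8. J. W. Helton, J. Nie. Semidefinite representation of convex sets. *Math. Program.* 122 (2010); and Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. *SIAM J. Optim.* 20 (2009).
9. C. Scheiderer. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121 (2025).
10. C. Scheiderer. Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.* 5 (2021).
11. H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.* 175 (2019).
12. A. Del Pia, J. Poskin. Ellipsoidal mixed-integer representability. *Math. Program.* 172 (2018).
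13. A. A. Ahmadi, A. Chaudhry, C. Dibek. Generalized ellipsoids. arXiv:2407.20362 (2024).
14. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer (1998).
15. T. Wang, J.-S. Pang. Global error bounds for convex quadratic inequality systems. *Optimization* 31 (1994).
16. C. Scheiderer. Sums of squares on real algebraic curves. *Math. Z.* 245 (2003).
17. M. Marshall. Representations of non-negative polynomials having finitely many zeros. *Ann. Fac. Sci. Toulouse Math.* 15 (2006).
18. D. Cifuentes, S. Agarwal, P. A. Parrilo, R. R. Thomas. On the local stability of semidefinite relaxations. *Math. Program.* 193 (2022).
19. J. F. Sturm, S. Zhang. On cones of nonnegative quadratic functions. *Math. Oper. Res.* 28 (2003).
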